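# Splicing censored functional data into complete samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many complete curves can be manufactured from $n$ short fragments. For real-valued continuous strong Markov curves the answer is $np$, to first order, where $p$ is the smallest probability that a time point is observed. Under an integrability condition on two-time distributions, fragments can be spliced where they cross to give $(1-\epsilon)np$ curves that, with probability tending to one, coincide exactly with an independent sample of complete curves. Any classifier, test or confidence procedure for complete curves then keeps its guarantees. The constant $p$ and the integrability exponent are both sharp. Without the integrability condition, and even when entry and dropout depend on the curve's history, a nearest-fragment method reproduces an independent sample up to a discrepancy of $O(\log n)$ curves. Neither result requires smoothness or normality.

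**Keywords:** Coupling, curve extension, informative censoring, Le Cam deficiency, Markov process, perfect classification.

## 1 Introduction

Most methods for functional data take as input a sample of independent curves on a common interval. Longitudinal studies often deliver only fragments, each covering a short part of that interval. Delaigle and Hall (2013) proposed extending each fragment with pieces of others, so that the result could be treated as a sample of complete curves. For a centroid classifier and a constant difference between means, they showed that this gives the same limiting error as uncensored data. Their perfect classification theorem, however, needs many training fragments that cover the whole test interval, and endpoints that are independent of the curves.

Later work has concentrated on estimating features of the population. Descary and Panaretos (2019), Delaigle et al. (2021) and Waghmare and Panaretos (2022) complete the covariance function. Kraus and Stefanucci (2019) obtain optimal linear classifiers when every pair of times is jointly observed.

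Short fragments do not determine the law of a whole curve without a structural assumption, and a common choice is the Markov property. Delaigle and Hall (2016) smooth the transition probabilities of a discretised chain. Zhou and Müller (2025) fit a stochastic differential equation; for Gaussian curves with regular mean and covariance, their simulated paths converge at the rate of a regression estimator, $n^{-1/3}$ in the local linear case. Naepels and Panaretos (2026) estimate a Markov covariance without assuming smoothness, and Aue et al. (2026) treat Gauss–Markov processes with outcome-dependent dropout.

We return to the original aim, and ask whether fragments can be turned into a genuine sample of complete curves, and how large that sample can be. There are three results.

First, they can be turned into an *exact* sample. We pass from one fragment to another only at a point where they cross. The output is within a negative power of $n$, in total variation, of $(1-\epsilon)np$ independent complete curves. Nothing is estimated, and the fragments may have any fixed length, however small. Theory for complete curves therefore applies to fragments, whatever the statistical problem.

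Second, an approximate version holds for *every* continuous strong Markov law, with a bound that does not depend on the law. The endpoints may depend on the history of the curve in an unknown way. The error in empirical distribution functions is $O(n^{-1}\log n)$, which is negligible beside sampling error.

Third, no method can produce $(1+\epsilon)np$ curves in either sense, and the exponent in our condition for exactness cannot be lowered.

Several ingredients are borrowed. The nearest-fragment rule is due to Delaigle and Hall (2013). Fonteneau et al. (2013) assemble trajectories from nearest transitions without replacement, under Lipschitz assumptions; see also Carlstein et al. (1998). A single round of matching without replacement is studied by Abadie and Imbens (2012) and Sävje (2022). The latter shows the need for spare donors, and uses an unmatched donor as a barrier, as we do in Lemma 4. Exchanging paths at a meeting time is classical (Karlin and McGregor, 1959; Lindvall, 1992), and Bladt and Sørensen (2014) splice at crossings to simulate bridges of a known diffusion. What we must prove is that, for an unknown law and with almost all the available fragments in use, every curve finds its crossings in time, and that matching errors do not build up when crossings are unavailable.

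Section 2 gives the model, section 3 the methods and section 4 the theorems. Proofs are in the appendix.

## 2 Model and objectives

### 2.1 Data and assumptions

Let $(X_l,\mathcal I_l)$, for $1\le l\le n$, be independent copies of $(X,\mathcal I)$. Here $X$ is a real-valued curve on $[0,1]$ with unknown law $P$, and $\mathcal I=[A,B]\subseteq[0,1]$ is an interval, possibly empty. We observe $\mathcal I_l$ and the restriction of $X_l$ to it. Write $F_t$ for the law of $X(t)$. We assume throughout that

$$X\text{ has continuous paths and the strong Markov property.}\tag{2.1}$$

Precisely, the paths lie in a Borel subset of $[0,1]\times\mathbb R$, and for each $(s,x)$ in that set there is a law $P_{s,x}$, measurable in $(s,x)$, for continuous paths in the set started from $x$ at time $s$. Under $P$ and each $P_{s,x}$, given the path up to a stopping time $\tau$ of its natural filtration, the remainder has law $P_{\tau,X(\tau)}$.

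Condition (2.1) covers time-inhomogeneous diffusions, with or without reflection or absorption. It also covers smooth models $X(t)=g(t\,|\,\zeta)$, where $g$ is continuous and strictly increasing in a random variable $\zeta$, like those in Appendix B.1 of Delaigle and Hall (2013).

**Remark 1.** Our proofs use the ordering of the real line and error-free observation. We make no claim for vector-valued, noisy or non-Markov curves. Several of the papers cited above do allow noise or sparse sampling.

### 2.2 Comparing a constructed sample with a genuine one

Suppose that a method outputs curves $Z_1,\dots,Z_m$. We compare them with independent curves $Y_1,\dots,Y_m$ of law $P$, defined on the same probability space, enlarged if necessary.

The strongest conclusion is that $Z_i=Y_i$ for all $i$, except on an event of small probability. That probability bounds the total variation distance between the laws of the two samples. When it is small uniformly in $P$, so is the deficiency (Le Cam, 1964) of $n$ fragments relative to $m$ complete curves.

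A weaker conclusion bounds the number of pairs separated by any one level:

$$D(t)=\sup_y\ \#\big[i:\ \min\{Y_i(t),Z_i(t)\}\le y<\max\{Y_i(t),Z_i(t)\}\big].$$

For every function $f$ with total variation $v(f)$,

$$\sum_{i=1}^m|f\{Z_i(t)\}-f\{Y_i(t)\}|\le v(f)\,D(t).\tag{2.2}$$

## 3 Constructing complete curves from fragments

### 3.1 The matching rule

We build $m$ curves simultaneously, from left to right. At each time every curve follows a fragment, called its *carrier*, and different curves have different carriers.

Let $\mathcal P$ be a *pool* of at least $m$ fragments observed at time $s$. To *match at time $s$*, first assign each curve whose carrier is in $\mathcal P$ to that carrier. Then take the other curves in order of index, and assign each to the unassigned member of $\mathcal P$ whose value at $s$ is nearest to that of its carrier. Ties are broken by index. The fragment assigned to a curve is its *target*.

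### 3.2 Splicing at crossings

Fix $K\ge3$ and put $t_j=j/K$. For $0\le j\le K-2$, let $\mathcal P_j$ consist of the fragments that cover $[t_j,t_{j+2}]$. Put $N=\min_j|\mathcal P_j|$ and choose $m\le N$. Start with the first $m$ members of $\mathcal P_0$ as carriers. For $j=1,\dots,K-2$, divide the block $[t_j,t_{j+1}]$ into thirds and proceed as follows.

1. Match to $\mathcal P_j$ at the start of the first third. During that third, a curve moves to its target if and when its carrier first meets the target.
2. Make no moves during the middle third.
3. Match to $\mathcal P_j$ afresh at the start of the last third, and move as in step 1.

If some carrier is still outside $\mathcal P_j$ at time $t_{j+1}$, report failure. Otherwise every carrier covers the next block, and we continue. The resulting curves are continuous and consist of unaltered pieces of the data.

### 3.3 Splicing at endpoints

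The method above needs curves that cross, and it looks ahead to see when a fragment will end. The second method needs neither.

Suppose that the endpoints lie on a grid $0=t_0<\dots<t_K=1$, and let $\mathcal P_j$ now consist of the fragments that cover $[t_j,t_{j+1}]$. Start with the first $m$ members of $\mathcal P_0$. At each of $t_1,\dots,t_{K-1}$, match to $\mathcal P_j$ and move every curve to its target at once. The curves may jump at these times, and we take them to be right-continuous. If a pool has fewer than $m$ members, return zero curves.

This is the nearest-fragment rule of Delaigle and Hall (2013), modified so that pieces are neither translated nor shared, and each is followed to its end.

## 4 Theoretical properties

### 4.1 Exact samples of complete curves

We assume that, for each $s<t$,

$$\begin{gathered}(X(s),X(t))\text{ has a density }c_{st}\text{ with respect to }F_s\times F_t,\text{ and}\\ \|c_{st}\|_q^q=\iint c_{st}^q\,dF_s\,dF_t<\infty\ \text{ for some }q=q(s,t)>2.\end{gathered}\tag{4.1}$$

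For continuous marginals this says that the copula density is slightly better than square integrable. It involves no derivatives, and is unaffected by strictly increasing, time-dependent transformations of the curves.

**Theorem 1.** *Assume (2.1) and (4.1). Suppose that the intervals are independent of the curves, and condition on the intervals. Fix $K\ge3$ and $\epsilon\in(0,1)$. Let $q>2$ be admissible in (4.1) for the middle third of every block, and let $0<\gamma<1-2/q$. If $m\le(1-\epsilon)N$, then there are independent curves $Y_1,\dots,Y_m$ with law $P$ such that the method of section 3.2 satisfies*

$$\Pr\big(Z_i=Y_i\text{ on }[0,1]\text{ for all }i\le m\big)\ge1-CN^{-\gamma}.$$

*The constant $C$ depends only on $K,\epsilon,q,\gamma$, on bounds for $\|c_{st}\|_q$ over the middle thirds, and on bounds for $\|c_{st}\|_2$ at finitely many fixed pairs $(s,t)$.*

To interpret $N$, suppose that $A$ and $B$ have no atoms in $(0,1)$, and that

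$$p=\inf_{0<t<1}\Pr(t\in\mathcal I)>0.\tag{4.2}$$

Then $N/n$ converges to $\min_j\Pr(\mathcal I\supseteq[t_j,t_{j+2}])$, which tends to $p$ as $K$ increases. Thus any fixed fraction of $np$, less than one, is attainable. Taking $m=\lfloor(1-\epsilon)N\rfloor$ requires no knowledge of $p$.

Here are three families that satisfy (4.1).

- *Gaussian diffusions*, such as Brownian motion or the Ornstein–Uhlenbeck process, with any continuous mean. If the correlation is $\varrho\in(0,1)$, a Gaussian integral shows that $\|c_{st}\|_q<\infty$ for $q<1+1/\varrho$.
- *Diffusions $dX=b(t,X)\,dt+dW$ with bounded measurable drift*, where $X(0)$ is constant or normal. By Girsanov's theorem, the density $\ell$ of $P$ relative to the driftless law $P'$ has all positive and negative moments. So do its conditional expectations $\ell_s,\ell_t,\ell_{st}$ given the indicated values of $X$. Since $\|c_{st}\|_q^q=E'\{(c'_{st})^{q-1}\ell_{st}^q(\ell_s\ell_t)^{1-q}\}$, Hölder's inequality reduces this case to the first.
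- *Processes on a compact interval*, such as regular reflected diffusions, whose transition densities are bounded and whose marginal densities at positive times are bounded away from zero. Here $c_{st}$ is bounded, so every $\gamma<1$ is allowed.

### 4.2 Consequences for classification

Apply the method separately to the training fragments from two populations $\Pi_0$ and $\Pi_1$. The following is immediate from Theorem 1.

**Corollary 1.** *Suppose that Theorem 1 applies to each $\Pi_k$, with sizes $N_k$ and $m_k$ and a common $\gamma$. For any classification method, the rule trained on the spliced curves coincides with the rule trained on $m_0$ and $m_1$ independent complete curves, except with probability at most $C(N_0^{-\gamma}+N_1^{-\gamma})$.*

In particular, every rate of convergence in probability for the excess error carries over. Biau et al. (2005) give a rule whose expected error converges to the Bayes error for every distribution of a labelled curve in $L^2[0,1]$. Train it on the spliced curves, drawing labels according to the prior probabilities. As $m_0,m_1\to\infty$, it attains the Bayes error for whole curves. Perfect classification from short fragments therefore occurs exactly when the two laws are mutually singular, although no training fragment covers the test interval.

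In the same way, the level and power of any test, and the coverage of any confidence region, change by at most $CN^{-\gamma}$.

### 4.3 General Markov curves and informative endpoints

We now drop (4.1), and also the independence of $X$ and $\mathcal I$. In the setting of section 3.3, let $R_j$ indicate that $\mathcal I\supseteq[t_j,t_{j+1}]$. Assume that, for $0\le j<K$:

$$\begin{aligned}
&\text{(a) given }X\text{ on }[0,t_j]\text{ and }R_0,\dots,R_j,\text{ the path on }[t_j,t_{j+1}]\text{ has law }P_{t_j,X(t_j)};\\
&\text{(b) }R_0\text{ is independent of }X(0);\\
&\text{(c) }\Pr\{R_j=1\mid X(t_j)\}\ge p>0.
\end{aligned}\tag{4.3}$$

Part (a) allows entry and dropout to depend on the entire past of the curve, including its unobserved part. Part (b) says that the subjects present at the outset are a random sample. Part (c) is the analogue of (4.2).

Let $\lambda_j$ be constants such that $\Pr\{B=t_j\mid X(t_j)\}\le\lambda_j$, and put $\Lambda=\lambda_1+\dots+\lambda_{K-1}$.

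**Theorem 2.** *Assume (2.1) and (4.3). Let $n\ge2$, $\epsilon\in(0,1)$ and $m\le(1-\epsilon)np$. There are independent curves $Y_1,\dots,Y_m$ with law $P$ such that, for each $t\in[0,1]$, the method of section 3.3 satisfies*

$$D(t)\le C\,\epsilon^{-2}\log(nK)\,\min\big\{K^4,\ e^{C\Lambda/(\epsilon p)}\big\}\tag{4.4}$$

*with probability at least $1-Cn^{-2}$. Here $C$ is an absolute constant.*

Suppose that $\epsilon$, $p$ and $\Lambda$ are fixed, $K\le n$, and $m$ is proportional to $n$. At any fixed times $s_1,\dots,s_r$, the joint empirical distribution functions of the $Z_i$ and the $Y_i$ differ uniformly by at most $\sum_kD(s_k)/m=O_p(n^{-1}\log n)$. The usual root-$m$ Brownian bridge limit therefore holds, even if no subject is seen at two of these times. For bounded curves, (2.2) shows that the sample mean and covariance functions also differ by $O(n^{-1}\log n)$ in root mean square. The censoring mechanism is never modelled.

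The second term in the minimum permits very fine grids. Under independent censoring we may take $\Lambda\le1$, and arbitrary intervals may be shrunk to the grid $j/n$.

The first term permits vanishing fragment lengths. For uniformly placed windows of length $\delta$, we may take $K$ of order $\delta^{-1}$ and $p$ of order $\delta$. With $m$ of order $n\delta$, we then have $D(t)=o_p(m^{1/2})$ whenever $\delta\ge n^{-c}$ with $c<1/9$.

### 4.4 Optimality

**Theorem 3.** *Suppose that the intervals are independent of the curves. Consider any method, possibly randomised, that outputs $m$ curves.*

*(I) Let $J\subset(0,1)$ be an open interval with $p'=\Pr(\mathcal I\cap J\ne\emptyset)>0$, and let $m\ge(1+\epsilon)np'$ for a fixed $\epsilon>0$. There are two sequences of laws, each Brownian motion plus a mean function, such that the output cannot under both be coupled with an independent sample so that $D(t)=o_p(n^{1/2}/\log n)$ for each $t$.*

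*(II) Suppose that all fragments have length at most $\delta<1$, and let $m\ge\kappa n$ with $0<\kappa\le1$. There is a class of laws satisfying (2.1), for which each $\|c_{st}\|_2$ is finite and depends neither on the law nor on $n$, such that the supremum over the class of the total variation distance between the output and an independent sample is at least $\kappa^2/8$.*

In the setting of (4.2), $p'$ can be made arbitrarily close to $p$. For endpoints on a grid it can be taken equal to $\min_j\Pr(R_j=1)$. Part (I) therefore shows that the constant $p$ cannot be increased in either theorem. Part (II) shows that the uniform conclusion of Theorem 1 fails at $q=2$, for every method, and however small the ratio $m/n$.

## References

Abadie, A. and Imbens, G.W. (2012). A martingale representation for matching estimators. *J. Amer. Statist. Assoc.* **107**, 833–843.

Aue, A., Hörmann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

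Biau, G., Bunea, F. and Wegkamp, M.H. (2005). Functional classification in Hilbert spaces. *IEEE Trans. Inform. Theory* **51**, 2163–2172.

Bladt, M. and Sørensen, M. (2014). Simple simulation of diffusion bridges with application to likelihood inference for diffusions. *Bernoulli* **20**, 645–675.

Carlstein, E., Do, K.-A., Hall, P., Hesterberg, T. and Künsch, H.R. (1998). Matched-block bootstrap for dependent data. *Bernoulli* **4**, 305–328.

Delaigle, A. and Hall, P. (2013). Classification using censored functional data. *J. Amer. Statist. Assoc.* **108**, 1269–1283.

Delaigle, A. and Hall, P. (2016). Approximating fragmented functional data by segments of Markov chains. *Biometrika* **103**, 779–799.

Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *J. Amer. Statist. Assoc.* **116**, 1383–1401.

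Descary, M.-H. and Panaretos, V.M. (2019). Recovering covariance from functional fragments. *Biometrika* **106**, 145–160.

Fonteneau, R., Murphy, S.A., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.* **208**, 383–416.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* **9**, 1141–1164.

Kraus, D. and Stefanucci, M. (2019). Classification of functional fragments by regularized linear classifiers with domain selection. *Biometrika* **106**, 161–180.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35**, 1419–1455.

Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley, New York.

Naepels, U. and Panaretos, V.M. (2026). Inference for functional data under Markov constraints. arXiv:2604.18229.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* **109**, 551–558.

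Waghmare, K.G. and Panaretos, V.M. (2022). The completion of covariance kernels. *Ann. Statist.* **50**, 3281–3306.

Zhou, Y. and Müller, H.-G. (2025). Dynamic modelling of sparse longitudinal data and functional snippets with stochastic differential equations. *J. Roy. Statist. Soc.* Ser. B **87**; arXiv:2306.10221.

## Appendix A: Proofs

Half-lines may be open or closed, and include $\emptyset$ and $\mathbb R$. Write $J(x,x')$ for the interval between $x$ and $x'$ that contains $x$ but not $x'$; it is empty if $x=x'$. For a distribution $F$, put

$$\mathcal N_\rho(x)=\big[x':F\{J(x,x')\}\le\rho\big].$$

Distributions may have atoms. The constant $C$ may change from line to line.

### A.1 Crossing of paths

**Lemma 1.** *Let $U_1,\dots,U_k$ be independent paths on $[s,t]$, with laws $P_{s,x_1},\dots,P_{s,x_k}$. At the first time $\tau$ that two of them meet, if there is one, exchange the continuations of those two, using a fixed ordering of pairs to resolve ties. The joint law is unchanged.*

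*Proof.* This is the argument of Karlin and McGregor (1959). Put $\tau=t$ if there is no meeting. Consider $E(f\prod_ig_i)$, where $f$ is a bounded function of $\tau$ and the stopped paths, and $g_i$ is a bounded function of $\tau$ and the continuation of $U_i$. With the other paths held fixed, $\tau$ is a stopping time for $U_i$, and every factor except $g_i$ is determined by $U_i$ up to time $\tau$. By (2.1) and Fubini's theorem, we may replace $g_i$ by its expectation under $P_{\tau,U_i(\tau)}$. Doing so for each $i$ in turn shows that, given the stopped paths, the continuations are independent with laws $P_{\tau,U_i(\tau)}$. These laws agree for the exchanged pair. ∎

Let $U$ and $V$ be independent, with laws $P_{s,x}$ and $P_{s,x'}$. Write $U\bowtie V$ for the path that follows $U$ until it meets $V$, and follows $V$ afterwards. By Lemma 1 and continuity,

$$U\bowtie V\text{ has the law of }U,\text{ and }(U\bowtie V)-V\text{ does not change sign.}\tag{A.1}$$

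Hence $\phi_G(x)=P_{s,x}\{X(t)\in G\}$ is nondecreasing for each upper half-line $G$. We extend it to a nondecreasing function from $\mathbb R$ to $[0,1]$. Any such function is an average of indicators of upper half-lines:

$$\phi=\int_0^11\{\phi>v\}\,dv.\tag{A.2}$$

Let $\theta(x,x')$ be the probability that $U$ and $V$ do not meet on $[s,t]$, and put $d(x,x')=\sup_G|\phi_G(x)-\phi_G(x')|$. Then

$$d(x,x')\le\theta(x,x')\le2d(x,x').\tag{A.3}$$

The first inequality follows from (A.1). For the second, take $x<x'$. By Lemma 1, pairs that meet contribute zero to $E\,\mathrm{sgn}\{V(t)-U(t)\}$, so this expectation equals $\theta(x,x')$. Replacing $U$ by an independent copy of $V$ makes the expectation zero. By (A.2), it changes the expectation by at most $2d(x,x')$.

The next lemma is the key to Theorem 1. It obtains an almost linear bound on the chance of not meeting from integrability alone. With $F=F_s$, define

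$$g_\rho(x)=\min\Big\{1,\ 2\sup_{x'\in\mathcal N_\rho(x)}d(x,x')\Big\}.$$

**Lemma 2.** *Fix $s<t$ and $\eta\in(0,1)$. Divide $[s,t]$ into $r=\lceil2/\eta\rceil$ equal parts, and suppose that $\|c_{s't'}\|_2\le\chi$ for each part $[s',t']$. Then $\int g_\rho\,dF_s\le C\rho^{1-\eta}$ for all $\rho>0$, where $C$ depends only on $\chi$ and $\eta$.*

*Proof. Step 1: Many curves cannot all avoid one another.* Let $\pi_k$ be the probability that no two of $k$ independent curves with law $P$ meet on $[s,t]$. Write $\mathbf X$ for the vector of these curves, and put $\sigma(x_1,\dots,x_k)=\prod_{i<j}\mathrm{sgn}(x_j-x_i)$. The product $\sigma\{\mathbf X(s)\}\sigma\{\mathbf X(t)\}$ equals 1 if there is no meeting. Otherwise the exchange in Lemma 1 reverses its sign. Therefore

$$\pi_k=E[\sigma\{\mathbf X(s)\}\,\sigma\{\mathbf X(t)\}]=\langle\sigma,\ T_1^{\otimes k}\cdots T_r^{\otimes k}\sigma\rangle,$$

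where $T_1,\dots,T_r$ are the transition operators over the $r$ parts, acting between the $L^2$ spaces of the marginals.

The function $\sigma$ is antisymmetric and has norm at most 1. Each $T_b^{\otimes k}$ preserves antisymmetry, and its norm on antisymmetric functions is the product of the $k$ largest singular values of $T_b$. The squared singular values sum to at most $\chi^2$. The inequality of arithmetic and geometric means now gives

$$\pi_k\le(\chi^2/k)^{rk/2}.\tag{A.4}$$

*Step 2: A stratified sample.* We may assume that $\rho\le1$. Put $M=\lfloor1/\rho\rfloor$ and divide $(0,1)$ into $M$ equal cells. Let $Q$ be the quantile function of $F_s$, and put $\xi_k=Q(w_k)$, where the $w_k$ are independent and uniform on the respective cells. Start independent paths $U_k$ from the $\xi_k$ at time $s$. Let $\Gamma$ be the largest size of a set of these paths no two of which meet on $[s,t]$.

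Independent uniform variables, $k$ in number, fall in $k$ prescribed cells with probability $M^{-k}$. So the expected number of non-meeting subsets of size $k$ is at most $M^k\pi_k$. By (A.4), $\Pr(\Gamma\ge k)\le2^{-k}$ once $k\ge\chi^2(2M)^{2/r}$. Hence

$$E\Gamma\le\chi^2(2M)^\eta+2.\tag{A.5}$$

*Step 3: Neighbouring paths.* Put $V_1=U_1$ and $V_k=U_k\bowtie V_{k-1}$. By (A.1), given $\xi_1,\dots,\xi_M$, the path $V_k$ has law $P_{s,\xi_k}$, and $V_1\le V_2\le\cdots$. With conditional probability $\theta(\xi_{k-1},\xi_k)$, the path $U_k$ avoids $V_{k-1}$. In that case $V_k=U_k$ lies strictly above all earlier $V_l$. The paths $U_k$ for which this happens, together with $U_1$, do not meet one another. Thus

$$1+E\sum_{k=2}^M\theta(\xi_{k-1},\xi_k)\le E\Gamma.\tag{A.6}$$

If $w$ is in cell $k$, where $3\le k\le M-2$, then almost surely $w_{k-2}<w-\rho$ and $w_{k+2}>w+\rho$. It follows that $\mathcal N_\rho\{Q(w)\}\subseteq[\xi_{k-2},\xi_{k+2}]$. Monotonicity of $\phi_G$, the triangle inequality and (A.3) give

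$$g_\rho\{Q(w)\}\le2d(\xi_{k-2},\xi_{k+2})\le2\sum_{l=k-1}^{k+2}\theta(\xi_{l-1},\xi_l).$$

On the remaining cells, at most four, use $g_\rho\le1$. Integrating over $w$ and applying (A.6), we obtain $\int g_\rho\,dF_s\le8E(\Gamma)/M$. The lemma follows from (A.5). ∎

### A.2 Properties of the matching rule

Cut the line at the quantiles of $F$ of orders $1/n,\dots,(n-1)/n$. The cut points, and the open intervals that they leave, form the *$n$-partition* of $F$. It has fewer than $2n$ cells, and each open cell has mass at most $1/n$.

**Lemma 3.** *Let $H$ be the counting measure of $m$ independent points with law $F$. Let $S$ be a random counting measure such that, for each interval $J$, $S(J)$ is binomial with $n$ trials and success probability at least $pF(J)$. The two may be dependent. If $m\le(1-\epsilon)np$ and $u\ge1$, then with probability at least $1-Cn^2e^{-u}$, for all intervals $J$,*

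$$H(J)\le(1-\tfrac12\epsilon)\,S(J)+L,\qquad npF(J)\le2S(J)+L.\tag{A.7}$$

*Here $L=C_0u/\epsilon$, and $C$ and $C_0\ge1$ are absolute constants.*

*Proof.* For a fixed $J$, Bernstein's inequality gives

$$H(J)\le(1+\tfrac14\epsilon)\,mF(J)+Cu/\epsilon,\qquad S(J)\ge(1-\tfrac14\epsilon)\,npF(J)-Cu/\epsilon,$$

except with probability $2e^{-u}$. Apply this to the $O(n^2)$ unions of consecutive cells of the $n$-partition. Every interval lies between two such unions whose masses differ by at most $2/n$, so the bounds extend to all $J$ with a larger $C$. Finally, $(1+\frac14\epsilon)(1-\epsilon)\le(1-\frac12\epsilon)(1-\frac14\epsilon)$. ∎

Now consider one matching. Let $a_i$ and $b_i$ be the values of the carrier and the target of curve $i$. Let $\mu^-$, $\mu^+$ and $S$ be the counting measures of the $a_i$, the $b_i$ and the values in the pool. Write $\|\mu\|=\sup_G|\mu(G)|$, the supremum being over half-lines.

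**Lemma 4.** *Suppose that (A.7) holds for a counting measure $H$ of total mass $m$, and put $\Delta=\|\mu^--H\|$. Then:*

*(i) $\|\mu^+-H\|\le\Delta+L$;*

*(ii) $b_i\in\mathcal N_\rho(a_i)$ for every $i$, where $\rho=13(\Delta+L)/(\epsilon np)$;*

*(iii) each half-line separates at most $16(\Delta+L)/\epsilon$ of the pairs $(a_i,b_i)$.*

*Proof.* Call a value *free* if it belongs to a member of the pool that is never assigned. No free value lies in any $J(a_i,b_i)$, since it would have been preferred to $b_i$.

(i) Let $G$ be a lower half-line. Let $z$ be the smallest free value outside $G$, or $\infty$ if there is none, and put $J=(-\infty,z)\setminus G$. Since $J$ contains no free value, $\mu^+(J)=S(J)$. Also $b_i<z$ implies $a_i<z$. Hence

$$\mu^+(G)+S(J)\le\mu^-\{(-\infty,z)\}\le H(G)+H(J)+\Delta,$$

and (A.7) gives $\mu^+(G)-H(G)\le\Delta+L$. The same bound holds for upper half-lines by symmetry. As the total masses agree, (i) follows.

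(ii) If an interval $J$ contains no free value, then by (i) and (A.7),

$$S(J)=\mu^+(J)\le H(J)+2(\Delta+L)\le(1-\tfrac12\epsilon)S(J)+2\Delta+3L.$$

Thus $S(J)\le6(\Delta+L)/\epsilon$, and $npF(J)\le13(\Delta+L)/\epsilon$. Take $J=J(a_i,b_i)$.

(iii) With $G$, $z$ and $J$ as in (i), suppose that $a_i\in G$ and $b_i\notin G$. Either $b_i\in J$, which accounts for at most $6(\Delta+L)/\epsilon$ indices, or $a_i<z\le b_i$. No index has $b_i<z\le a_i$, so the number with $a_i<z\le b_i$ equals $(\mu^--\mu^+)\{(-\infty,z)\}\le2\Delta+L$. Moves into $G$ are treated symmetrically. ∎

### A.3 Proof of Theorem 1

*Step 1: Construction of the independent sample.* Run the method on the complete curves $X_l$, using the same pools, but never stop. A curve that has failed to move simply keeps its carrier. Call the resulting curves $Y_1,\dots,Y_m$. They equal the $Z_i$ unless the actual method reports failure.

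Let $\mathcal F_s$ be generated by all the $X_l$ on $[0,s]$. At the start $s$ of any third, carriers and targets are $\mathcal F_s$-measurable, and no fragment serves two different curves. On that third, $Y_i$ is either its carrier or (carrier) $\bowtie$ (target). By (A.1), given $\mathcal F_s$, these $m$ pieces are independent with laws $P_{s,Y_i(s)}$. The initial carriers depend only on the intervals. By induction over the thirds, the $Y_i$ are independent with law $P$.

*Step 2: Targets are close in rank.* We may assume that $N\ge2$. At a matching time $s$, apply Lemma 3 to the $Y_i(s)$ and the first $N$ members of the pool, with $(n,p,u)$ replaced by $(N,1,4\log N)$. The inequalities (A.7) remain true when $S$ is enlarged to the whole pool. They therefore hold on an event $\mathcal E_s\in\mathcal F_s$ with probability at least $1-CN^{-2}$.

Here $\mu^-=H$, so $\Delta=0$. By Lemma 4(ii), on $\mathcal E_s$ the target of curve $i$ has its value in $\mathcal N_\rho\{Y_i(s)\}$, where $\rho=C\epsilon^{-2}N^{-1}\log N$. By (A.3), the conditional probability that the curve fails to reach its target during the third is at most $g_\rho\{Y_i(s)\}$.

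*Step 3: Two failures are unlikely.* Fix a curve $i$ and a block, divided at $s_0<s_1<s_2<s_3$. Let $g$ and $g'$ be the functions $g_\rho$ for its first and last thirds. Let $\mathcal A\in\mathcal F_{s_1}$ be the event that $\mathcal E_{s_0}$ holds and the first attempt fails. Put $f(x)=\Pr\{\mathcal A\mid Y_i(s_1)=x\}$. By Lemma 2,

$$\int f\,dF_{s_1}=\Pr(\mathcal A)\le\int g\,dF_{s_0}\le C\rho^{1-\eta},\qquad\int g'\,dF_{s_2}\le C\rho^{1-\eta}.$$

Given $\mathcal F_{s_1}$, the curve has law $P_{s_1,Y_i(s_1)}$ on the middle third. The probability that $\mathcal A$ and $\mathcal E_{s_2}$ hold and the second attempt fails is therefore at most

$$E\big[1_{\mathcal A}\,g'\{Y_i(s_2)\}\big]=\iint f(x)\,c_{s_1s_2}(x,y)\,g'(y)\,F_{s_1}(dx)\,F_{s_2}(dy).$$

Since $f$ and $g'$ take values in $[0,1]$, Hölder's inequality bounds this by

$$\|c_{s_1s_2}\|_q\Big(\int f\,dF_{s_1}\int g'\,dF_{s_2}\Big)^{1-1/q}\le C\rho^{2(1-\eta)(1-1/q)}.$$

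*Step 4: Conclusion.* Sum over curves and blocks. The probability of failure is at most $CN^{-2}+CN\rho^{2(1-\eta)(1-1/q)}$. Since $2(1-1/q)>1+\gamma$, we can choose $\eta$ so small that this is $O(N^{-\gamma})$. ∎

### A.4 Proof of Theorem 2

Put $u=4\log(nK)$. We may assume that $\epsilon^2np\ge2u$, since otherwise the right side of (4.4) exceeds $m$. Each pool then has fewer than $m$ members with probability at most $e^{-u}$. In the analysis we let all curves keep their carriers when a pool is too small, and use the first $m$ subjects if $\mathcal P_0$ is too small. This alters the output with probability at most $Ke^{-u}$.

*Step 1: Coupling.* Put $Y_i(0)=Z_i(0)$. By (4.3)(b), these values are independent with law $F_0$. On $[t_j,t_{j+1}]$, use fresh randomness to generate a path $U_{ij}$ with law $P_{t_j,Y_i(t_j)}$, and set

$$Y_i=U_{ij}\bowtie(\text{carrier of }Z_i).$$

Let $\mathcal F_j$ be generated by all the $X_l$ and $Y_i$ on $[0,t_j]$, and by the indicators $R_0,\dots,R_j$ of all subjects. The carriers for this block are distinct and $\mathcal F_j$-measurable. By (4.3)(a) and (A.1), given $\mathcal F_j$, the $m$ pairs $(Y_i,Z_i)$ are independent on the block. Each component follows the transition law, and $Y_i-Z_i$ does not change sign before the next matching. In particular the $Y_i$ are independent with law $P$.

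Let $D_j^-$ and $D_j^+$ be the values of $D(t_j)$ before and after matching. Let $\Delta_j^-$ and $\Delta_j^+$ be the corresponding distances, in the norm $\|\cdot\|$, between the counting measures of the $Z_i$ and the $Y_i$. Then $\Delta_j^\pm\le D_j^\pm$, and $D_1^-=0$.

*Step 2: Preliminary events.* Let $\mathcal T$ consist of $t_1,\dots,t_K$ and the given time $t$, which we may assume is positive. Outside an event of probability $CKn^2e^{-u}$, the following hold.

- Every pool has at least $m$ members.
- At each matching time, (A.7) holds for the pool and the points $Y_i(t_j)$. This follows from Lemma 3 and (4.3)(c).
- For each $s\in\mathcal T$, every open cell of the $n$-partition of $F_s$ contains at most $Cu$ of the points $Y_i(s)$ and $X_l(s)$. The two counts are binomial with mean at most 1.

The $Z_i(s-)$ are values of distinct curves $X_l$. So, by the last property, restricting the suprema that define $D(s-)$ and $\Delta_j^-$ to half-lines that are unions of cells changes them by at most $Cu$. We call these $O(n)$ half-lines *basic*. Each bound below is applied to all $s\in\mathcal T$ and all basic half-lines, at a further cost of $CKne^{-u}$ in probability.

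*Step 3: Transitions do not amplify matching errors.* Fix $s\in\mathcal T\cap(t_k,t_{k+1}]$ and an upper half-line $G$. Let $D(s-,G)$ count the pairs $\{Y_i(s),Z_i(s-)\}$ separated by $G$. For $j\le k$, put $\phi_j(x)=P_{t_j,x}\{X(s)\in G\}$ and

$$h_j=\sum_i\big|\phi_j\{Z_i(t_j+)\}-\phi_j\{Z_i(t_j-)\}\big|,\qquad
\Psi_j^\pm=\prod_i\Big[1+\big|\phi_j\{Y_i(t_j)\}-\phi_j\{Z_i(t_j\pm)\}\big|\Big].$$

Set $\Psi_{k+1}^-=2^{D(s-,G)}$. Then $\Psi_0^+=1$ and $\Psi_j^+\le\Psi_j^-e^{h_j}$, and $h_j$ is $\mathcal F_j$-measurable.

Moreover $E(\Psi_{j+1}^-\mid\mathcal F_j)=\Psi_j^+$. Indeed, the factors are conditionally independent. Each difference has a sign known at time $t_j$, because $\phi_{j+1}$, or $1_G$ when $j=k$, is monotone and the pair stays ordered. We may therefore take the expectation inside the absolute value and use the Chapman–Kolmogorov equation.

It follows that $E\{2^{D(s-,G)}\exp(-\sum_{j=1}^kh_j)\}\le1$. By Markov's inequality, except with probability $e^{-u}$,

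$$D(s-,G)\le2\sum_{j=1}^kh_j+2u.\tag{A.8}$$

*Step 4: The bound involving $K^4$.* Let $\Delta^*=\max_j\Delta_j^-$. Let $D^*$ be the largest of the $D_j^+$ and the $D(s-)$, for $s\in\mathcal T$. By Lemma 4(iii) and (A.2), both $h_j$ and $D_j^+-D_j^-$ are at most $16(\Delta_j^-+L)/\epsilon$. Hence (A.8) gives

$$D^*\le CK(\Delta^*+L)/\epsilon.\tag{A.9}$$

For an upper half-line $G$, consider

$$\sum_i\big[1_G\{Z_i(t_{j+1}-)\}-1_G\{Y_i(t_{j+1})\}\big].$$

Given $\mathcal F_j$, the terms are independent, and each is bounded by 1 and has a fixed sign. By (A.2), the conditional mean is at most $\Delta_j^+$ in absolute value, and the conditional variance is at most $D_j^+$. Bernstein's inequality, Step 2 and Lemma 4(i) yield

$$\Delta_{j+1}^-\le\Delta_j^-+L+(2uD^*)^{1/2}+Cu.$$

Thus $\Delta^*+L\le CK\{L+(uD^*)^{1/2}\}$. Substituting in (A.9) and solving the resulting quadratic inequality gives $D^*\le CK^4u/\epsilon^2$.

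*Step 5: The bound involving $\Lambda$.* Define deterministic sequences by $\beta_1=C_1u$ and

$$\rho_j=\frac{13(\beta_j+L)}{\epsilon np},\qquad\beta_{k+1}=C_1u+8n\sum_{j=1}^k\lambda_j\rho_j,$$

where $C_1$ is a sufficiently large absolute constant. Then $\beta_{k+1}+L=(\beta_k+L)\{1+104\lambda_k/(\epsilon p)\}$, so

$$\beta_k+L\le(C_1u+L)\exp\{104\Lambda/(\epsilon p)\}.\tag{A.10}$$

Take $s$, $G$ and $\phi_j$ as in Step 3. With neighbourhoods defined by $F_{t_j}$, put

$$\omega_j(x)=\sup\{|\phi_j(x')-\phi_j(x)|:x'\in\mathcal N_{\rho_j}(x)\}.$$

For any half-line, the points $x$ whose neighbourhood reaches across its boundary have mass at most $\rho_j$ on each side. Hence (A.2) gives $\int\omega_j\,dF_{t_j}\le2\rho_j$.

The variables $W_l=\sum_{j=1}^k1\{B_l=t_j\}\,\omega_j\{X_l(t_j)\}$ are independent and lie in $[0,1]$. Each has mean at most $2\sum_{j\le k}\lambda_j\rho_j$. Since $Ee^{W_l}\le\exp(2EW_l)$, we have, except with probability $e^{-u}$,

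$$\sum_lW_l\le4n\sum_{j=1}^k\lambda_j\rho_j+u.\tag{A.11}$$

Suppose inductively that $D_j^-\le\beta_j$ for $j\le k$. By Lemma 4(ii), a curve at $x$ moves within $\mathcal N_{\rho_j}(x)$ at time $t_j$. It moves only if its carrier ends then, and each fragment carries at most one curve. So $\sum_{j\le k}h_j\le\sum_lW_l$. By (A.8), (A.11) and Step 2, $D(s-)\le\beta_{k+1}$ for $s\in\mathcal T\cap(t_k,t_{k+1}]$. This completes the induction.

At a matching time, Lemma 4(iii) gives $D_j^+\le17(\beta_j+L)/\epsilon$. Together with (A.10), this proves the second bound in (4.4). The total exceptional probability is at most $CKn^2e^{-u}\le Cn^{-2}$. ∎

### A.5 Proof of Theorem 3

*Part (I).* By discarding curves, we may assume that $m=\lceil(1+\epsilon)np'\rceil$. Let $\psi$ be a tent function supported in $J$, with $\int(\psi')^2=1$. Compare the laws of $W$ and $W+n^{-1/2}\psi$, where $W$ is Brownian motion. Put $b(v)=2\Phi(v^{1/2}/2)-1$, where $\Phi$ is the standard normal distribution function. The function $b$ is concave and strictly increasing.

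For $k$ complete curves, the total variation distance between the two hypotheses is $b(k/n)$. It is attained, as power minus size, by thresholding the normal statistic $\sum_i\int\psi'\,dY_i$. A fragment that misses $J$ has the same law under both hypotheses. Conditioning on the intervals and using Jensen's inequality, every test based on the fragments has power minus size at most $b(p')$.

Suppose that the couplings in (I) exist. The optimal statistic is a fixed linear combination of the sums $\sum_iY_i(t)$ at the three knots of $\psi$. Compute it instead from the $Z_i(t)$, truncated to $[-\log n,\log n]$. With probability tending to 1, truncation would not affect any of the $Y_i(t)$. By (2.2), the statistic therefore changes by $o_p(n^{1/2})$, while its standard deviation is $m^{1/2}$. We obtain a test based on the fragments whose power minus size converges to $b\{(1+\epsilon)p'\}>b(p')$, a contradiction.

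*Part (II).* Put $\psi_0(t)=\max\{0,1-3t/(1-\delta)\}$ and $\psi_1(t)=\psi_0(1-t)$. No fragment meets the supports of both functions. Let $V$ be a stationary Ornstein–Uhlenbeck process, and let $\zeta$ be an independent Bernoulli variable with mean $\kappa/(2n)$. For $\vartheta_0,\vartheta_1\ge0$, define

$$X(t)=\Phi\{V(t)\}+\zeta\,\{2+\vartheta_0\psi_0(t)+\vartheta_1\psi_1(t)\}.$$

The two values of $\zeta$ confine the curve to disjoint bands, so (2.1) holds. Within a band of probability $\alpha$, the density $c_{st}$ is that of $V$ divided by $\alpha$, and the product measure has mass $\alpha^2$. Hence $\|c_{st}\|_2^2$ is exactly twice its value for $V$, whatever $n$, $\vartheta_0$ and $\vartheta_1$.

Consider the event that some curve in a sample has both $X(0)-\vartheta_0$ and $X(1)-\vartheta_1$ in $(2,3)$. For $m$ independent complete curves its probability is at least $1-e^{-\kappa^2/2}\ge\kappa^2/4$.

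Now let $\vartheta_0$ and $\vartheta_1$ be independent and uniform on $[0,\Theta]$. The probability that two or more of the $n$ subjects have $\zeta=1$ is at most $\kappa^2/8$. Otherwise, given the intervals and the values of $\zeta$, the data are independent of at least one of $\vartheta_0$ and $\vartheta_1$. The output of any method then belongs to the event with probability at most $m/\Theta$.

The total variation distance, averaged over $(\vartheta_0,\vartheta_1)$, is thus at least $\kappa^2/8-m/\Theta$. Let $\Theta\to\infty$. ∎
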